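# A NORM-ONLY PROOF OF THE CONVERGENCE OF RETRACTION METHODS FOR NONSELF-MAPPINGS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Alber, Reich, and Yao on the proximal retraction method. In a uniformly convex and uniformly smooth Banach space, with a sunny nonexpansive retraction and parameters bounded away from zero, the iterates converge weakly to a fixed point of a nonexpansive nonself-mapping whenever there is one. The duality mapping appears neither in the hypotheses nor in the proof. The same tools recover their convergence results for descent-like methods (with steps at most 1) and for perturbed constraint sets (in dimension at least 2).

## 1. Preliminaries

Let $B$ be a real Banach space, with moduli

$$\delta_B(\epsilon)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\epsilon\},$$

$$\rho_B(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\}.$$

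It is *uniformly convex* if $\delta_B>0$ on $(0,2]$, and *uniformly smooth* if $h_B(\tau)=\rho_B(\tau)/\tau\to0$ as $\tau\to0$. In the latter case every $z\neq0$ satisfies

$$\|z+h\|+\|z-h\|-2\|z\|=o(\|h\|)\quad\text{as }h\to0.\tag{1.1}$$

We take four general facts for granted: Banach's contraction principle, the reflexivity of uniformly convex spaces, the weak closedness of closed convex sets, and the weak lower semicontinuity of the norm. A *weak accumulation point* is the weak limit of a subsequence. A *gauge* is a nondecreasing function $[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$.

*Definition 1.1.* A mapping $A:D\subset B\to B$ is *nonexpansive* if $\|Ax-Ay\|\le\|x-y\|$ on $D$. It is *weakly contractive* with gauge $\psi$ if $\|Ax-Ay\|\le\|x-y\|-\psi(\|x-y\|)$ on $D$. In either case we write $F=I-A$; this mapping is 2-Lipschitz.

*Definition 1.2.* A *retraction* onto a nonempty closed convex set $G$ is a mapping $Q:B\to G$ which fixes each point of $G$. It is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in B$ and $t\ge0$.

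For a sunny retraction and any $t>0$, the definition, applied with $t$ and with $1/t$, gives

$$u=Q(u+v)\iff u=Q(u+tv).\tag{1.2}$$

For a nonexpansive retraction, $\|Qx-x\|\le\|Qx-Qg\|+\|g-x\|\le2\|x-g\|$ for all $g\in G$, so

$$\|Qx-x\|\le2\operatorname{dist}(x,G).\tag{1.3}$$

We use uniform convexity through two familiar inequalities; compare Groetsch [6] for the first and Bruck [3] for the second.

LEMMA 1.3. *Let $B$ be uniformly convex and $R>0$. There is a gauge $\eta=\eta_R$ with the following properties for $0<t\le1/2$. If $\|a\|,\|b\|\le R$, then*

$$\|(1-t)a+tb\|\le\max\{\|a\|,\|b\|\}-2t\,\eta(\|a-b\|).\tag{1.4}$$

*If $S$ is nonexpansive on the segment $[u,v]$ and $\|u-v\|\le R$, then*

$$2t\,\eta\big(\|S((1-t)u+tv)-(1-t)Su-tSv\|\big)\le\|u-v\|-\|Su-Sv\|.\tag{1.5}$$

*Proof.* Put $\eta(s)=\frac s2\,\delta_B(\min\{s/R,2\})$. With $s=\|a-b\|$ and $r=\max\{\|a\|,\|b\|\}\in[s/2,R]$, we have $\|(a+b)/2\|\le r-r\delta_B(s/R)\le r-\eta(s)$. Now (1.4) follows from $(1-t)a+tb=(1-2t)a+2t\cdot\frac{a+b}2$.

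For (1.5), let $w=(1-t)u+tv$ and apply (1.4) to $a=(Sv-Sw)/(1-t)$ and $b=(Sw-Su)/t$. Both have norm at most $\|u-v\|$, we have $(1-t)a+tb=Sv-Su$, and the vector on the left of (1.5) is $t(1-t)(b-a)$. $\square$

We take the main theorem of Alber, Reich, and Yao [1] to be their Theorem 4.2, on which their other weak convergence results are patterned. It is Theorem 4.3 below. Its proof needs only (1.1), (1.2), and Lemmas 1.3, 4.1, and 4.2, so the reader may go directly to Section 4. Sections 2 and 3 and Theorem 4.5 treat the other convergence theorems of [1].

## 2. Two recursive inequalities

The following are variants of [1, Lemmas 2.2 and 2.3]. The first proof is standard; see [8, Lemma 3.1].

LEMMA 2.1. *Let $\psi$ be a gauge, $0<\omega_n\le1$, $\sum\omega_n=\infty$, and $\epsilon_n\to0$. If real numbers $a_n$ satisfy*

$$a_{n+1}\le a_n-\omega_n\psi(\max\{a_n,0\})+\omega_n\epsilon_n,$$

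*then $\limsup a_n\le0$.*

*Proof.* Fix $\epsilon>0$ and discard finitely many terms, so that $\epsilon_n\le\min\{\epsilon,\psi(\epsilon)/2\}$. If $a_n\ge\epsilon$, then $a_{n+1}\le a_n-\omega_n\psi(\epsilon)/2$. If $a_n<\epsilon$, then $a_{n+1}<2\epsilon$. The first case cannot persist forever, and once the second occurs the sequence stays below $2\epsilon$. $\square$

LEMMA 2.2. *Let $\eta$ be a gauge, $k\in\{0,1\}$, $C>0$, and $r_n,\alpha_n,\gamma_n\ge0$, with $\{r_n\}$ bounded, $\sum\alpha_n=\infty$, and $\sum\gamma_n<\infty$. If*

$$\sum\alpha_n\eta(r_{n+k})<\infty,\qquad|r_{n+1}-r_n|\le C\alpha_n+\gamma_n,$$

*then $r_n\to0$.*

*Proof.* Fix $\epsilon>0$ and put $b_n=\max\{r_n,\epsilon\}$ and $N=\{n:r_{n+k}>\epsilon\}$. Then $\sum_{n\in N}\alpha_n<\infty$, so $\sum_{n\in N}|b_{n+1}-b_n|<\infty$ and $N$ has infinite complement. For $n\notin N$ we have $b_{n+k}=\epsilon$, so $b_{n+1}-b_n$ is nonnegative if $k=0$ and nonpositive if $k=1$. The bounded sequence $\{b_n\}$ is thus the sum of a convergent sequence and a monotone one. It therefore converges, and its limit is $\epsilon$. $\square$

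## 3. Retraction methods in the weakly contractive case

In [1, Lemma 3.4], and again in the work of Powell and Wiesnet [8, Section 6], perturbed sets are handled by comparing two sunny retractions at an arbitrary point. This requires uniform continuity of a duality mapping. It suffices instead to apply (1.3) at the fixed point.

THEOREM 3.1. *Let $B$ be any Banach space, and let $A:D\to B$ be weakly contractive with gauge $\psi$ and fixed point $p$. Let $Q_n$ be nonexpansive retractions onto closed convex sets $G_n\subset D$ with $\operatorname{dist}(p,G_n)\le\sigma_n$. Suppose that $0<\omega_n\le1$, $\sum\omega_n=\infty$, $\sigma_n/\omega_n\to0$, and $e_n\to0$ in $B$. Then the sequence*

$$z_{n+1}=Q_{n+1}\big((1-\omega_n)z_n+\omega_n(Az_n+e_n)\big),\qquad z_0\in G_0,$$

*satisfies $d_n:=\|z_n-p\|\to0$ and $Fz_n\to0$. If all $\sigma_n$ and $e_n$ vanish, then*

$$\int_{d_n}^{d_0}\frac{dt}{\psi(t)}\ge\sum_{j<n}\omega_j\quad\text{whenever }d_n>0.\tag{3.1}$$

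*Proof.* By (1.3),

$$d_{n+1}\le\|z_{n+1}-Q_{n+1}p\|+2\sigma_{n+1}\le d_n-\omega_n\psi(d_n)+\omega_n\|e_n\|+2\sigma_{n+1}.$$

Lemma 2.1 applies with $a_n=d_n-2\sigma_n$ and $\epsilon_n=\|e_n\|+2\sigma_n/\omega_n$. Hence $\|Fz_n\|\le2d_n\to0$. In the unperturbed case, sum the inequalities $\omega_j\le(d_j-d_{j+1})/\psi(d_j)\le\int_{d_{j+1}}^{d_j}dt/\psi(t)$. $\square$

*Remark 3.2.* The bound $\omega_n\le1$ is used tacitly in [1, (3.3)]. It cannot simply be omitted: take $A=0$, $G_n=B$, and $\omega_n=3$.

Several hypotheses in [1] are imposed on $h_B(\sigma_n)$. They presuppose $\dim B\ge2$, since on the line $h_B$ vanishes near $0$. In that case $\rho_B(\tau)\ge\sqrt{1+\tau^2}-1$ [7, Section 1.e], so

$$h_B(\tau)\ge\tfrac13\min\{\tau,1\}.\tag{3.2}$$

Thus the condition $\sqrt{h_B(\sigma_n)}/\omega_n\to0$ of [1, Theorem 3.5] forces $\sigma_n/\omega_n^2\to0$, which is more than we need.

With these conventions, Theorem 3.1 contains [1, Theorem 3.1] and the convergence assertions of [1, Theorems 3.2, 3.3, and 3.5–3.7]. Take $e_n=A_nz_n-Az_n$ for perturbed operators $A_n$, and $\omega_n=1$ for successive approximations. We do not rederive the additional rate estimates of [1, Theorems 3.2, 3.3, and 3.6].

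## 4. Retraction methods in the nonexpansive case

Throughout this section $B$ is uniformly convex and uniformly smooth, $G\subset B$ is closed and convex, $A:G\to B$ is nonexpansive, and $M=\{p\in G:Ap=p\}$ is nonempty. Given a sunny nonexpansive retraction $Q$ onto $G$, the proximal retraction method [1, (4.1)] reads

$$x_{n+1}=Q(x_n-\lambda_nFx_{n+1}),\qquad x_0\in G,\quad\lambda_n>0.\tag{4.1}$$

Two known principles identify the weak limit, and we derive both from Lemma 1.3. The first is Browder's demiclosedness principle [2]. The proof is a version of Goebel's midpoint argument (cf. [5]).

LEMMA 4.1. *If $u_n\in G$, $u_n\rightharpoonup q$, and $Fu_n\to0$, then $q\in M$.*

*Proof.* We have $q\in G$. Choose $R>0$ with $\|u_n-q\|\le R/2$ for all $n$, let $\eta=\eta_R$, and suppose that $\|Fq\|=3\epsilon>0$. Since $F$ is 2-Lipschitz, $\|u_n-q\|>\epsilon$ for large $n$. For these $n$, weak lower semicontinuity provides $m(n)>n$ with $\|u_n-u_{m(n)}\|>\epsilon$.

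The midpoints $v_n=(u_n+u_{m(n)})/2$ lie in $G$, are within $R/2$ of $q$, and converge weakly to $q$. For $S=A$, $u=u_n$, and $v=u_{m(n)}$, the right side of (1.5) is at most $\|Fu_n\|+\|Fu_{m(n)}\|\to0$. Hence $Av_n-(Au_n+Au_{m(n)})/2\to0$, and so $Fv_n\to0$. By (1.4),

$$\limsup\|v_n-q\|\le\limsup\|u_n-q\|-\eta(\epsilon).$$

We can repeat the construction on $\{v_n\}$ with the same $R$ and $\epsilon$. Finitely many repetitions make the upper limit negative, which is impossible. $\square$

The second principle is essentially Reich's [9]; versions allowing errors are also known (see [11]). For Theorem 4.3 we need only the case in which every $T_n$ fixes $p$ and $q$.

LEMMA 4.2. *Let $x_{n+1}=T_nx_n$, where each $T_n:B\to B$ is nonexpansive. If $p$ and $q$ are weak accumulation points of $\{x_n\}$ with $\sum(\|T_np-p\|+\|T_nq-q\|)<\infty$, then $p=q$.*

*Proof.* Write $S=T_{m-1}\cdots T_n$, and let $o(1)$ denote terms that tend to $0$ as $n\to\infty$, uniformly in $m>n$. Then $Sx_n=x_m$, $Sp=p+o(1)$, and $Sq=q+o(1)$. Hence $\|x_m-p\|\le\|x_n-p\|+o(1)$, so $\|x_n-p\|$ converges and $\|x_n-p\|-\|Sx_n-Sp\|=o(1)$.

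Fix $t\in(0,1/2]$ and put $h_n=t(x_n-p)$ and $z=p-q$. By (1.5), $S(p+h_n)=p+h_m+o(1)$. Taking the distance to $Sq$ gives

$$\|z+h_m\|\le\|z+h_n\|+o(1).$$

Since $h_m\rightharpoonup0$ along a subsequence, it follows that $\liminf\|z+h_n\|\ge\|z\|$. Along a subsequence with $x_n\rightharpoonup q$, we have $z-h_n\rightharpoonup(1+t)z$. Consequently,

$$\limsup_{n\to\infty}\big(\|z+h_n\|+\|z-h_n\|-2\|z\|\big)\ge t\|z\|.$$

If $z\ne0$, the left side is $o(t)$ as $t\to0$ by (1.1), a contradiction. $\square$

THEOREM 4.3. *Let $B$ be uniformly convex and uniformly smooth, let $Q$ be a sunny nonexpansive retraction onto a closed convex set $G$, and let $A:G\to B$ be nonexpansive with fixed point set $M\neq\varnothing$. Then:*

(i) *for any $x_0\in G$ and $\lambda_n>0$, (4.1) determines a unique sequence $\{x_n\}$, this sequence is bounded, and $\|x_{n+1}-x_n\|\to0$;*

(ii) *if $\inf\lambda_n>0$, then $Fx_n\to0$ and $\{x_n\}$ converges weakly to a point of $M$.*

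*Proof.* For $x\in B$, $u\in G$, and $\lambda>0$, the equation $u=Q(x-\lambda Fu)$ says that $u=Q(u+v)$ with $v=(x-u)+\lambda(Au-u)$. By (1.2), with $t=1/(1+\lambda)$ and with half of that value, it is equivalent to each of

$$u=Q\Big(\frac{x+\lambda Au}{1+\lambda}\Big),\tag{4.2}$$

$$u=Q\Big(\frac1{1+\lambda}\cdot\frac{x+u}2+\frac\lambda{1+\lambda}\cdot\frac{u+Au}2\Big).\tag{4.3}$$

The right side of (4.2) is a strict contraction of $G$ in the variable $u$, so there is exactly one solution $u=P_\lambda x$. Solutions $u,u'$ corresponding to $x,x'$ satisfy $(1+\lambda)\|u-u'\|\le\|x-x'\|+\lambda\|u-u'\|$. Thus $P_\lambda$ is nonexpansive on $B$. It fixes each point of $M$, and $x_{n+1}=P_{\lambda_n}x_n$.

Fix $p\in M$. The distances $d_n=\|x_n-p\|$ are nonincreasing, and $\|Ax_n-p\|\le d_n$. Let $\eta=\eta_R$ with $R>d_0$. Since $Qp=p$, (4.3) and (1.4) give

$$\begin{aligned}(1+\lambda_n)d_{n+1}&\le\Big\|\frac{x_n+x_{n+1}}2-p\Big\|+\lambda_n\Big\|\frac{x_{n+1}+Ax_{n+1}}2-p\Big\|\\&\le d_n-\eta(\|x_{n+1}-x_n\|)+\lambda_n\big(d_{n+1}-\eta(\|Fx_{n+1}\|)\big).\end{aligned}$$

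In other words,

$$\eta(\|x_{n+1}-x_n\|)+\lambda_n\,\eta(\|Fx_{n+1}\|)\le d_n-d_{n+1}\longrightarrow0.\tag{4.4}$$

This proves (i), and shows that $Fx_n\to0$ when $\inf\lambda_n>0$. In that case all weak accumulation points lie in $M$ by Lemma 4.1, and they coincide by Lemma 4.2. As $\{x_n\}$ is bounded and $B$ is reflexive, (ii) follows. $\square$

*Remark 4.4.* Theorem 4.3 contains all six assertions of [1, Theorem 4.2]. The first is in (i). The second, which involves the normalized duality mapping $J$, follows from $|\langle Fx_n,J(x_n-p)\rangle|\le d_0\|Fx_n\|$. The other four follow from weak convergence to a point of $M$, which is obtained there when $M$ is a singleton or $J$ is weakly sequentially continuous.

The sunny property is used in [1, (4.7)] as well, and it cannot be dropped. For $G=[0,\infty)\subset\mathbb R$, $Qy=|y|$, $A=0$, and $\lambda_n=2$, every constant sequence in $G$ satisfies (4.1).

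The proof in [1] relies on the dual characterization of sunny retractions, a lower bound for $\langle Fx-Fy,J(x-y)\rangle$ quoted from a preprint, and demiclosedness. Here (4.3) replaces the first two, and the third is proved above.

The contraction in (4.2) was studied by Takahashi and Kim [10]. The closest precedent for (4.4) is the midpoint argument of Bruck and Reich [4], which shows that firmly nonexpansive mappings in uniformly convex spaces are strongly nonexpansive. For weak convergence of resolvent iterations, see [4, 9]. That argument controls the step $x_{n+1}-x_n$, which in the presence of $Q$ need not be a multiple of $Fx_{n+1}$. The second midpoint in (4.3) controls $Fx_{n+1}$ in the same inequality. We know of no earlier use of (4.3) for this purpose.

Finally, we allow the constraint set to move, treating the proximal and descent-like methods together.

THEOREM 4.5. *Under the assumptions of this section, let $Q_n$ be nonexpansive retractions onto closed convex sets $G_n$ at Hausdorff distance at most $\sigma_n$ from $G$, where $\sum\sigma_n<\infty$. Suppose that $A$ is defined and nonexpansive on $G\cup\bigcup_nG_n$, and let*

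$$x_{n+1}=Q_{n+1}(x_n-\alpha_nFx_{n+k}),\qquad x_0\in G_0,$$

*where either*

(a) *$k=1$, each $Q_n$ is sunny, and $0<\alpha_n\le\bar\alpha<\infty$; or*

(b) *$k=0$ and $0<\alpha_n\le1/2$.*

*Then $\{x_n\}$ is bounded. If $\alpha_n\to0$, then $\|x_{n+1}-x_n\|\to0$. If $\sum\alpha_n=\infty$, then $Fx_n\to0$ and $\{x_n\}$ converges weakly to a point of $M$.*

*Proof.* In case (a), let $T_n$ be the solution operator of (4.2) for $Q_{n+1}$ and $\alpha_n$. In case (b), let $T_n=Q_{n+1}(I-\alpha_nF)Q_n$. Each $T_n$ is nonexpansive on $B$, and $x_{n+1}=T_nx_n$. For $p\in M$, (1.3) gives

$$\|Q_ny-p\|\le\|y-p\|+2\sigma_n\qquad(y\in B).\tag{4.5}$$

Hence $\|T_np-p\|$ is at most $2(1+\bar\alpha)\sigma_{n+1}$ in case (a), and at most $2\sigma_n+2\sigma_{n+1}$ in case (b). These bounds are summable, so $d_n=\|x_n-p\|$ is bounded by some $R>0$, and $r_n:=\|Fx_n\|\le2R$. Let $\eta=\eta_R$.

In case (a), (4.3), (4.5), and (1.4) yield

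$$(1+\alpha_n)d_{n+1}\le\tfrac12(d_n+d_{n+1})+\alpha_n\big(d_{n+1}-\eta(r_{n+1})\big)+2(1+\bar\alpha)\sigma_{n+1}.$$

In case (b), apply (4.5) and then (1.4) with $t=\alpha_n$. Either way, for some constant $C$,

$$d_{n+1}\le d_n-2\alpha_n\eta(r_{n+k})+C\sigma_{n+1},$$

so $\sum\alpha_n\eta(r_{n+k})<\infty$. Comparing $x_{n+1}$ with $Q_{n+1}x_n$ and using (1.3), we also get

$$\tfrac12|r_{n+1}-r_n|\le\|x_{n+1}-x_n\|\le2R\alpha_n+2(\sigma_n+\sigma_{n+1}).$$

This settles the assertion for $\alpha_n\to0$.

If $\sum\alpha_n=\infty$, then $r_n\to0$ by Lemma 2.2. Choose $u_n\in G$ with $u_n-x_n\to0$. Then $Fu_n\to0$, so Lemma 4.1 places every weak accumulation point of $\{x_n\}$ in $M$. By Lemma 4.2 there is only one. $\square$

*Remark 4.6.* By (3.2), either of the conditions $\sum h_B(\sigma_n)<\infty$ and $\sum h_B^{1/2}(\sigma_n)<\infty$ implies $\sum\sigma_n<\infty$ when $\dim B\ge2$. So case (a) contains [1, Theorem 4.8]. Case (b) contains [1, Theorems 4.4, 4.6, and 4.9] after finitely many terms are discarded, since the steps tend to $0$ there. Four hypotheses occurring in those theorems are not needed: property (P), the summability of $\rho_B(\omega_n)$, the existence of $\lim\|Fx_n\|$, and the boundedness of the iterates.
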